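# Exact Laplace Inference for Change-Points of Unknown Magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Laplace (GL) inference for a break date approximates the least-squares criterion by a two-sided Brownian motion with drift. The approximation fails for small breaks. We show that in the Gaussian model it can be replaced by an identity. After an explicit transformation and a data-driven change of time, the excursion of the Wald process that contains the break is exactly that Brownian motion, for every break magnitude and any number of shifting coefficients. The shape of the excursion is ancillary, and a closed-form Quasi-posterior is the exact conditional distribution of the date given the shape. No other function of the Wald statistic gives calibrated quantiles on these excursions, so no prior or smoothing parameter does. We obtain confidence sets whose coverage is exact even conditionally on a break having been detected, and whose length for large breaks is that of the known-magnitude Highest Density Region. Bets based on the shape are exactly fair. In contrast, no level set of an ordinary posterior or Quasi-posterior is both exact and bet-proof when the magnitude is unknown.

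**Keywords:** Ancillary Statistic, Bet-Proof, Break Date, Generalized Laplace Inference, Post-Detection Inference, Probability Matching.

## 1 Introduction

For a Gaussian model with a structural change of unknown size, we construct a Quasi-posterior for the break date whose probabilities are exact frequentist probabilities. Our starting point is the GL method of Casini and Perron (2022), which exponentiates the least-squares criterion and treats the result as a density for the date. Under the shrinkage asymptotics of Picard (1985), Yao (1987) and Bai (1997), with homogeneous regimes, the rescaled criterion converges to a multiple of

$$
\mathscr V(u)=W(u)-|u|/2,\qquad u\in\mathbb R, \tag{1.1}
$$

where $W$ is a two-sided standard Wiener process. Depending on a smoothing parameter, the GL estimator then has either the argmax law or a Bayes-type law as in Ibragimov and Has'minskii (1981). Casini and Perron also argue that their Highest Density Regions are bet-proof in the sense of Buehler (1959). That argument is asymptotic and is carried out for a known break size.

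The aim of this literature is inference that has both frequentist and conditional validity, whether the break is small or large. The obstacle is that (1.1) emerges only when the break is large relative to sampling error. For smaller breaks the law of the criterion depends on a magnitude that cannot be estimated consistently.

We show that (1.1) is present in the data at every magnitude. Cut the Wald process into its excursions from a fixed level, replace it by the logarithm of its scale function, and measure time by the quadratic variation of the result. On the excursion containing the true date, this yields exactly the process (1.1) (Theorem 3.1). Neither operation involves an unknown parameter. There are four further results.

1. The shape of the transformed excursion is ancillary. Given the shape, the position of the true date is distributed exactly according to an explicit Quasi-posterior (Theorem 3.2).
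2. This Quasi-posterior is the only one in its class with calibrated quantiles (Theorem 3.3). It does not arise from any prior on the magnitude.
3. It gives closed-form confidence sets with exact coverage conditional on rejection by the sup-Wald test, with no loss of length for large breaks (Theorems 4.1 and 4.2).
4. With an unknown magnitude, exact coverage and bet-proofness are incompatible for ordinary Highest Density Regions (Theorem 6.1). What can be attained is exact fairness of all bets based on the shape.

The closest earlier work is the following. Cobb (1978) conditioned on the shape of the likelihood, in the manner of Pitman (1939), in a theory derived for known distributions before and after the change. Worsley (1986) and Siegmund (1988) removed the unknown magnitude by conditioning on its sufficient statistic, as we also do. Their sets are exact, but each candidate date has its own conditional critical value, which must be computed numerically or approximated. No single distribution for the date results. The Ornstein–Uhlenbeck form of our model is the linkage model of Feingold, Brown and Siegmund (1993). In that field Manichaikul et al. (2006) found by simulation that Bayes intervals have stable coverage.

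In econometrics, Elliott and Müller (2007) obtained valid sets for small breaks, Elliott, Müller and Watson (2015) computed nearly optimal tests numerically, and Eo and Morley (2015) inverted the likelihood ratio. Müller and Norets (2016a, b) gave general constructions of bet-proof sets and coverage-inducing priors, which are implemented numerically. The posterior theory of Shimizu (2023) and of Grønneberg, Hermansen and Hjort (2026) is asymptotic. Hore and Ramdas (2026a, b) and Saha and Ramdas (2026) give distribution-free sets, and the latter two papers address validity after detection. To our knowledge, the exact representation, the conditional law for unknown magnitude and the uniqueness theorem are new.

Section 2 introduces the model and Section 3 states the exact theory. Confidence sets are treated in Section 4, multiple breaks in Section 5 and betting properties in Section 6. Section 7 carries the confidence sets over to regressions with dependent non-Gaussian errors. Section 8 contains closing remarks. The proofs are in the Mathematical Appendix.

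## 2 The Model and the Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{Leb}$ for Lebesgue measure and $\Rightarrow$ for weak convergence. The observations $y_j\in\mathbb R^q$ satisfy

$$
y_j=z_j\left(\beta+\delta\,\mathbf 1\{j>T_b\}\right)+e_j,\qquad j=1,\dots,T, \tag{2.1}
$$

where $\beta,\delta\in\mathbb R^q$ and $T_b\in\{1,\dots,T-1\}$ are unknown.

**Assumption 2.1.** *The $z_j$ are known nonzero scalars. The $e_j$ are i.i.d. $\mathscr N(0,\Sigma)$, with $\Sigma$ known and positive definite.*

There is no restriction on $\delta$, which may be zero. Put $n=\sum_{j\le T}z_j^2$, $s_k=n^{-1}\sum_{j\le k}z_j^2$ and $X(s_k)=(n\Sigma)^{-1/2}\sum_{j\le k}z_jy_j$. Between consecutive $s_k$, interpolate linearly and add independent standard Brownian bridges. For every $T$ this randomization gives

$$
dX(s)=\left(\mu+\Delta\,\mathbf 1\{s>\lambda\}\right)ds+dB(s),\qquad 0\le s\le1. \tag{2.2}
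$$

Here $B$ is a standard Wiener process in $\mathbb R^q$, $\lambda=s_{T_b}$ and $(\mu,\Delta)=n^{1/2}\Sigma^{-1/2}(\beta,\delta)$. Model (2.2) also describes a continuous record, and it is the limit of a regression with $q$ coefficients subject to a small break.

We index dates by their log-odds $t=\log\{s/(1-s)\}$ and define

$$
Z(t)=\frac{sX(1)-X(s)}{\sqrt{s(1-s)}},\qquad R(t)=\|Z(t)\|.
$$

Then $R(t)^2$ is the Wald statistic for a break at $t$, which is the criterion used in GL inference. With $\tau=\log\{\lambda/(1-\lambda)\}$ and $\theta=\Delta\sqrt{\lambda(1-\lambda)}$, a calculation of means and covariances gives

$$
Z(t)=\theta e^{-|t-\tau|/2}+N(t),\qquad t\in\mathbb R, \tag{2.3}
$$

where $N$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-t'|/2}I_q$. Let $\mathbb P_{\tau,\theta}$ be the law of $Z$. The law $\mathbb P_0=\mathbb P_{\tau,0}$ does not depend on $\tau$, and

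$$
d\mathbb P_{\tau,\theta}/d\mathbb P_0=\exp\left(\theta'Z(\tau)-\|\theta\|^2/2\right). \tag{2.4}
$$

When the candidate dates are trimmed, we denote their range by $J=[-\ell,\ell]$.

## 3 Exact Generalized Laplace Estimation

### 3.1 The Quasi-posterior

Let $r_0=\sqrt{q-1}$ and

$$
S(r)=\int_{r_0}^r x^{1-q}e^{x^2/2}dx,\qquad a(r)=\left(\frac{S'(r)}{S(r)}\right)^2,\qquad w(r)=\frac{S'(r)^2}{|S(r)|}.
$$

Put $Y(t)=|S(R(t))|$. An *excursion* is a connected component of $\{t:R(t)\ne r_0\}$, and $I(t)$ denotes the excursion containing $t$. When $q=1$, the excursions are the intervals on which the estimated shift keeps its sign.

**Definition 3.1.** On an excursion $I$, the *clock* and the *Quasi-posterior* are

$$
A(t,t')=\int_t^{t'}a(R(v))\,dv,\qquad \Pi_I(dt)=\frac{w(R(t))\,dt}{\int_Iw(R(v))\,dv}.
$$

The *peak* $\hat t_I$ is the maximizer of $Y$ on $I$. The *shape* $H_I$ is defined by $H_I(A(\hat t_I,t))=\log\{Y(t)/Y(\hat t_I)\}$.

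These objects are computed from the data alone. The proof of Theorem 3.1 shows that they are almost surely well defined on all excursions.

### 3.2 Discussion of the Construction

As $r\to\infty$,

$$
S(r)\sim r^{-q}e^{r^2/2},\qquad a(r)\sim r^2,\qquad w(r)\sim r^{2-q}e^{r^2/2},\qquad (\log w)'(r)\sim r. \tag{3.1}
$$

For a large break, the clock therefore reduces to the usual normalization of dates by the squared break size. The weight $w$ then behaves like the likelihood (2.4) integrated against $\|\theta\|^{2-q}d\theta$.

Some localization, such as the restriction to an excursion, is unavoidable. Suppose a Quasi-posterior has a positive density on all of $J$, with distribution function $F$. Calibration at $\theta=0$ would make $F(t)$ uniform under $\mathbb P_0$ for every $t\in J$. This is impossible because $\mathbb E_0F(t)$ is strictly increasing.

### 3.3 Exact Distribution Theory

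**Theorem 3.1.** *Let $q\ge1$, $\tau\in\mathbb R$ and $\theta\in\mathbb R^q$ be arbitrary. Under $\mathbb P_{\tau,\theta}$, almost surely, $I(\tau)$ is bounded and $t\mapsto A(\tau,t)$ is an increasing homeomorphism from $I(\tau)$ onto $\mathbb R$. The process $V$ defined by*

$$
V(A(\tau,t))=\log\{Y(t)/Y(\tau)\},\qquad t\in I(\tau),
$$

*has exactly the law of $\mathscr V$ in (1.1), and it is independent of $Z(\tau)$.*

Let $l\ge0$ be a convex loss of polynomial growth that vanishes only at zero, and let $\kappa>0$ be a smoothing parameter. Define $\hat t_I^{\,\kappa,l}$ as the smallest minimizer over $d\in I$ of

$$
\int_I l(A(t,d))\,Y(t)^\kappa a(R(t))\,dt.
$$

Both parts of the dual limit theory for GL estimators now hold as identities.

**Corollary 3.1.** *For every $(\tau,\theta)$, with $I=I(\tau)$,*

$$
A(\tau,\hat t_I)\overset d=\arg\max_u\mathscr V(u),\qquad A(\tau,\hat t_I^{\,\kappa,l})\overset d=\arg\min_x\int l(x-u)e^{\kappa\mathscr V(u)}du.
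$$

*Moreover, for $r>r_0$ and $x>0$,*

$$
\mathbb P_{\tau,\theta}\left(\max_{I}R^2-R(\tau)^2\le x\,\Big|\,R(\tau)=r\right)=\left(1-\frac{S(r)}{S(\sqrt{r^2+x})}\right)^2. \tag{3.2}
$$

First-order theory replaces the ratio in (3.2) by $e^{-x/2}$. By (3.1), it omits a factor close to $(1+x/r^2)^{q/2}$. Corrections of this kind appear as approximations in Siegmund (1988) and Feingold et al. (1993). They matter when the break is moderate, when many coefficients shift, or when the confidence level is high.

The next theorem is the main statistical result. Define

$$
F(t)=\Pi_{I(t)}\{t':t'\le t\},\qquad U(t)=\Pi_{I(t)}\{t':Y(t')\le Y(t)\},
$$

and set both equal to one on the null set of dates where $R(t)=r_0$.

**Theorem 3.2.** *Let $I=I(\tau)$ and $H=H_I$. For every $(\tau,\theta)$:*

*(i) $H$ is independent of $Z(\tau)$, and its law does not depend on $(\tau,\theta,q)$.*

*(ii) Given $(H,Z(\tau))$, the position $A(\hat t_I,\tau)$ of the true date has density $e^{H}/\int e^H$. This is the law of $A(\hat t_I,t)$ when $t$ is drawn from $\Pi_I$.*

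*(iii) Each of $F(\tau)$ and $U(\tau)$ is uniform on $(0,1)$ and independent of $(H,Z(\tau))$.*

*(iv) If $\tau\in J$, then $\mathbb P_{\tau,\theta}(J\not\subset I)\le K_1e^{-K_2\|\theta\|^2}$, where $K_1,K_2>0$ depend only on $(\ell,q)$.*

The shape $H$ depends on $\tau$ only through the choice of excursion, and we call it ancillary in this sense. By (iv), the excursion containing the least-squares estimate is the right one up to an exponentially small probability. The confidence sets of Section 4 account for the choice of excursion exactly.

### 3.4 Uniqueness

The GL class contains many transformations of the criterion. The following theorem shows that calibration singles out one of them.

**Theorem 3.3.** *Let $g:(r_0,\infty)\to(0,\infty)$ be continuous and fix $\tau$. Suppose that, for all $\theta$ in some nonempty open set and conditionally on $R(\tau)>r_0$, the integral $\int_{I(\tau)}g(R(t))dt$ is almost surely finite and*

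$$
\frac{\int_{I(\tau)}\mathbf 1\{t\le\tau\}\,g(R(t))\,dt}{\int_{I(\tau)}g(R(t))\,dt}
$$

*is uniform on $(0,1)$. Then $g$ is a constant multiple of $w$.*

In particular, $g(r)=e^{\kappa r^2}$ fails for every $\kappa$. So does every positive power of an integrated likelihood $\int\exp(\theta'z-\|\theta\|^2/2)\,\pi(d\theta)$, where $\pi$ is a spherically symmetric prior, proper or not. Indeed, such an integral is convex in $z$. If it is finite for $\|z\|>r_0$, it is therefore bounded near $\|z\|=r_0$, whereas $w$ has a pole at $r_0$.

## 4 Confidence Sets Based on the Exact Quasi-posterior

Fix $\alpha\in(0,1)$. On each excursion, $\{U>\alpha\}$ has Quasi-posterior probability $1-\alpha$ and is the Highest Density Region with respect to the clock. The union of these regions, restricted to $J$, is

$$
C^0=\{t\in J:U(t)>\alpha\}.
$$

In practice a confidence set is reported only after a test has found a break. Fix $c>r_0$ and let $\mathcal D=\{\max_JR\ge c\}$ be the event that the sup-Wald test with critical value $c^2$ rejects. The following procedure allows for this selection and needs no simulated critical values.

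**Algorithm 1.** If $\mathcal D$ fails, set $C=J$. Otherwise proceed as follows for each $t\in J$.

1. If $R(t)\ge c$, set $p(t)=U(t)$.
2. If $R(t)<c$, move to the right from $t$, within $J$, until $R$ first equals $c$. If this happens, record the maximum of $Y$ from that point to the right end of its excursion. Do the same towards the left. Let $n(t)\in\{1,2\}$ be the number of recorded values and $M(t)$ the largest. Set
$$p(t)=1-\{1-S(c)/M(t)\}^{n(t)}.$$
3. Report $C=\{t\in J:p(t)>\alpha\}$.

**Theorem 4.1.** *For every $\tau\in J$, $\theta\in\mathbb R^q$ and $c>r_0$, the variable $p(\tau)$ is uniform conditionally on $\mathcal D$, and*

$$
\mathbb P_{\tau,\theta}(\tau\in C^0)=1-\alpha,\qquad \mathbb P_{\tau,\theta}(\tau\in C\mid\mathcal D)=1-\alpha.
$$

Let $\mathcal H_\alpha$ be the upper level set of $V$ that has probability $1-\alpha$ under the density $e^V/\int e^V$. It is the Highest Density Region of the limit experiment in which the magnitude is known. By Theorem 3.2(ii), no set of positions chosen from the shape with conditional coverage $1-\alpha$ is shorter.

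**Theorem 4.2.** *Let $\tau$ be interior to $J$. As $\|\theta\|\to\infty$,*

$$
\mathbb E_{\tau,\theta}\Big|\,\|\theta\|^2\,\mathrm{Leb}(C)-\mathrm{Leb}(\mathcal H_\alpha)\Big|\to0,
$$

*and the same holds for $C^0$. Furthermore, $\mathbb E\,\mathrm{Leb}(\mathcal H_\alpha)\le4\log(2/\alpha-1)$.*

At $\alpha=0.05$ the bound is about $14.7$. The interval of Bai (1997) has length about $22.1$ in the same units.

## 5 Models with Multiple Change-Points

Now let the coefficient in (2.1) change at dates $T_1<\dots<T_m$. As in Casini and Perron (2022, Section 5), the dates are confined to known disjoint ranges.

**Assumption 5.1.** *There are known integers $0=n_0<\dots<n_m=T$ with $n_{i-1}<T_i<n_i$. The log-odds $\tau_i$ of $T_i$ within block $i$ lies in a known range $J_i=[-\ell_i,\ell_i]$.*

Any of the shifts may be zero, so the number of actual breaks is unknown. Apply Algorithm 1 to each block, with any thresholds $c_i>r_0$. Let $\widehat{\mathcal M}$ be the set of blocks in which a break is detected.

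**Corollary 5.1.** *Let Assumptions 2.1 and 5.1 hold. For every nonempty $\mathcal M\subset\{1,\dots,m\}$, conditionally on $\widehat{\mathcal M}=\mathcal M$, the variables $p_i(\tau_i)$, $i\in\mathcal M$, are independent and uniform. The sets of individual level $(1-\alpha)^{1/|\mathcal M|}$ therefore have simultaneous conditional coverage exactly $1-\alpha$.*

No relation between $m$, $T$ and the sizes of the shifts is required.

## 6 Betting Properties

In Buehler's game, $\varphi$ is the probability that the reported set excludes the true date, given the data. An inspector stakes $b\in[0,1]$ against the set and has expected loss

$$
L_\alpha=(1-\alpha)^{-1}\,\mathbb E[(\alpha-\varphi)b].
$$

The set is bet-proof if no stake computed from the data makes $L_\alpha<0$ at all parameter values.

**Proposition 6.1.** *Let $b$ be a measurable function of a shape, with values in $[0,1]$. Suppose the inspector stakes $b(H_I)$ against $C^0$ on each excursion $I$, and the stake on $I(\tau)$ is the one settled. Then $L_\alpha=0$ for all $\tau\in J$ and all $\theta$. If she instead uses the excursion containing the maximizer of $R$ on $J$, then $|L_\alpha|\le(1-\alpha)^{-1}K_1e^{-K_2\|\theta\|^2}$.*

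Thus the clock length of the region, its number of components and the number of prominent modes of the shape carry no information about coverage. This holds at each parameter value.

The next result shows that an ordinary Highest Density Region with exact coverage cannot withstand all bets. It applies to the Gaussian version of the model of Bai and Perron (1998), with any number of breaks:

$$
y=X_{\mathbf T}\gamma+e,\qquad e\sim\mathscr N(0,I_T).
$$

The vector of dates $\mathbf T$ lies in a finite set $\Lambda$. Each $X_{\mathbf T}$ is nonrandom with full column rank, and $\gamma$ lies in a nonempty open set $\Theta$.

**Definition 6.1.** A rule $\varphi(\mathbf T,y)$ is a *level-set rule* if there are measurable real functions $f$ and $k$ such that $\varphi=1$ when $f(\mathbf T,X_{\mathbf T}'y)<k(y)$ and $\varphi=0$ when $f(\mathbf T,X_{\mathbf T}'y)>k(y)$. We require that for no $\mathbf T$ does equality hold for almost all $y$.

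Apart from that degenerate case, the definition includes the Highest Density Regions of all marginal posteriors for $\mathbf T$ and of all GL Quasi-posteriors with a nonrandom prior and smoothing parameter. The cutoff may depend on the data in any way. It also includes conditional likelihood-ratio sets.

**Theorem 6.1.** *Let $\varphi$ be a level-set rule.*

*(i) If its coverage is $1-\alpha$ throughout $\Lambda\times\Theta$, then it is not bet-proof. For any strictly increasing $h:\mathbb R\to[0,1]$, the stake $h(k(y))$ gives $L_\alpha<0$ at every parameter value.*

*(ii) Consider a proper prior on $\Lambda\times\Theta$ that charges every $\mathbf T$ and has conditional Lebesgue densities for $\gamma$. If the set has posterior probability exactly $1-\alpha$ for almost all $y$, then its coverage is below $1-\alpha$ somewhere in $\Lambda\times\Theta$.*

Part (i) is an analogue of Buehler's observation about Student's interval. Since $\Theta$ may contain only large breaks, the obstruction is not caused by lack of identification. It does not contradict asymptotic statements for a known magnitude. It shows that Proposition 6.1 of Casini and Perron (2022) has no counterpart with exact coverage when the magnitude is unknown.

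## 7 Regressions with Dependent Errors

Let $y_j=x_j'\beta+z_j'\delta\,\mathbf 1\{j>T_b\}+e_j$ be scalar, where $z_j=D'x_j\in\mathbb R^q$ and $D$ has full column rank.

**Assumption 7.1.** *(i) $\{(x_j,e_j)\}$ is strictly stationary and ergodic, with a law that does not depend on the parameters, and $Q=\mathbb Ex_jx_j'$ is finite and positive definite. (ii) $T^{-1/2}\sum_{j\le Ts}x_je_j$ converges weakly to a driftless Wiener process, and the implied long-run variance $\Sigma$ of $z_je_j$ is positive definite. (iii) $\mathbb E\max_{k\le n}\|\sum_{j\le k}z_je_j\|^2=O(n)$. (iv) The estimate $\widehat\Sigma$ is consistent along every parameter sequence with $\delta\to0$ and the date in $J$.*

Let $\tilde e_j$ be the residuals from the regression without a break. Define

$$
G_T(k/T)=-(T\widehat\Sigma)^{-1/2}\sum_{j\le k}z_j\tilde e_j,\qquad Z_T(t)=\frac{G_T(s)}{\sqrt{s(1-s)}},
$$

where $G_T$ is interpolated linearly, with no randomization. Take $L>\ell+1$ with $r_0+1/L<c$. Let $p_L$ be the version of $p$ in which excursions are replaced by the components of $\{t\in[-L,L]:R(t)>r_0+1/L\}$. Applied to $Z_T$, it yields a detection event $\mathcal D_T$ and a set $C_{T,L}$.

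Put $\lambda=T_b/T$, let $\tau_T$ be its log-odds, and let $\theta_T=\{T\lambda(1-\lambda)\}^{1/2}\Sigma^{-1/2}D'QD\,\delta$.

**Theorem 7.1.** *Under Assumption 7.1, for every sequence $d_T\downarrow0$,*

$$
\lim_{L\to\infty}\limsup_{T\to\infty}\ \sup_{\beta,\ \|\delta\|\le d_T,\ \tau_T\in J}\big|\mathbb P(\tau_T\in C_{T,L}\mid\mathcal D_T)-(1-\alpha)\big|=0.
$$

*If $\delta\to0$, $\|\theta_T\|\to\infty$ and $\tau_T$ tends to an interior point of $J$, then $\|\theta_T\|^2\mathrm{Leb}(C_{T,L})\Rightarrow\mathrm{Leb}(\mathcal H_\alpha)$ for each $L$.*

The supremum includes zero breaks, breaks of order $T^{-1/2}$ and breaks that shrink arbitrarily slowly.

## 8 Conclusions

The Brownian structure behind GL inference holds exactly at every break magnitude once the criterion and the time scale are chosen correctly. It determines a unique calibrated Quasi-posterior on the excursions of the Wald process and gives exact confidence sets after detection.

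Finite-sample exactness requires Gaussian errors with known covariance, and the length comparison concerns large breaks. Theorem 7.1 does not cover regime-specific second moments or fixed breaks with non-Gaussian errors.

## References

Bai, J. (1997). Estimation of a change point in multiple regression models. *Review of Economics and Statistics* 79, 551–563.

Bai, J. and P. Perron (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* 66, 47–78.

Buehler, R. J. (1959). Some validity criteria for statistical inferences. *Annals of Mathematical Statistics* 30, 845–863.

Casini, A. and P. Perron (2022). Generalized Laplace inference in multiple change-points models. *Econometric Theory* 38, 35–65. arXiv:1803.10871.

Cobb, G. W. (1978). The problem of the Nile: conditional solution to a changepoint problem. *Biometrika* 65, 243–251.

Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scandinavian Actuarial Journal*, 39–79.

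Elliott, G. and U. K. Müller (2007). Confidence sets for the date of a single break in linear time series regressions. *Journal of Econometrics* 141, 1196–1218.

Elliott, G., U. K. Müller and M. W. Watson (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83, 771–811.

Eo, Y. and J. Morley (2015). Likelihood-ratio-based confidence sets for the timing of structural breaks. *Quantitative Economics* 6, 463–497.

Feingold, E., P. O. Brown and D. Siegmund (1993). Gaussian models for genetic linkage analysis using complete high-resolution maps of identity by descent. *American Journal of Human Genetics* 53, 234–251.

Grønneberg, S., G. Hermansen and N. L. Hjort (2026). Estimation, inference and model selection for jump regression models. arXiv:2602.21663.

Hore, R. and A. Ramdas (2026a). Conformal changepoint localization. arXiv:2602.06267.

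Hore, R. and A. Ramdas (2026b). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.

Ibragimov, I. A. and R. Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Manichaikul, A., J. Dupuis, Ś. Sen and K. W. Broman (2006). Poor performance of bootstrap confidence intervals for the location of a quantitative trait locus. *Genetics* 174, 481–489.

Müller, U. K. and A. Norets (2016a). Credibility of confidence sets in nonstandard econometric problems. *Econometrica* 84, 2183–2213.

Müller, U. K. and A. Norets (2016b). Coverage inducing priors in nonstandard inference problems. *Journal of the American Statistical Association* 111, 1233–1241.

Picard, D. (1985). Testing and estimating change-points in time series. *Advances in Applied Probability* 17, 841–867.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30, 391–421.

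Revuz, D. and M. Yor (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Saha, A. and A. Ramdas (2026). Distribution-free changepoint localization after sequential change detection. arXiv:2606.01256.

Shimizu, K. (2023). Asymptotic properties of Bayesian inference in linear regression with a structural break. *Journal of Econometrics* 235, 202–219.

Siegmund, D. (1988). Confidence sets in change-point problems. *International Statistical Review* 56, 31–48.

Worsley, K. J. (1986). Confidence regions and tests for a change-point in a sequence of exponential family random variables. *Biometrika* 73, 91–104.

Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. *Annals of Statistics* 15, 1321–1328.

## A Mathematical Appendix

### A.1 Preliminary Lemmas

We use the following standard facts; see Revuz and Yor (1999).

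- A continuous local martingale converges on the event that its quadratic variation stays finite. It is a Wiener process run at its quadratic variation (the Dambis–Dubins–Schwarz theorem).
- If a nonnegative continuous local martingale starts at $x>0$ and tends to zero, then $x$ divided by its maximum is uniform on $(0,1)$.
- Almost surely, $\mathscr V(u)/|u|\to-1/2$ as $|u|\to\infty$, the maximizer of $\mathscr V$ is unique, and all its level sets are Lebesgue null.

We also use the identity of Dufresne (1990): $\int_0^\infty e^{\mathscr V(u)}du$ has the law of $2/E$, where $E$ is standard exponential.

**Lemma A.1.** *Given $Z(\tau)=z$, the processes $\{Z(\tau\pm v)\}_{v\ge0}$ are independent solutions of $dZ=-\tfrac12Z\,dv+dB$ started at $z$. This conditional law does not depend on $\theta$.*

*Proof.* By (2.3),

$$
Z(\tau\pm v)=e^{-v/2}Z(\tau)+\{N(\tau\pm v)-e^{-v/2}N(\tau)\}.
$$

The process $N$ is Markov and reversible. The two processes in braces are therefore Ornstein–Uhlenbeck processes started at zero, independent of each other and of $N(\tau)$. ∎

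The next lemma is Pitman's identity for the experiment (1.1).

**Lemma A.2.** *Let $V$ have the law of $\mathscr V$. Let $\hat u$ be its maximizer and $H=V(\hat u+\cdot)-V(\hat u)$. Given $H$, the variable $-\hat u$ has density $e^H/\int e^H$.*

*Proof.* Put $V_v=V(v+\cdot)-V(v)$. Tilting by $e^{V(v)}$ moves the kink of the drift from $0$ to $v$, by the Cameron–Martin formula. Hence $\mathbb E[e^{V(v)}\Phi(V_v)]=\mathbb E\Phi(V)$ for measurable $\Phi\ge0$.

The path $V_v$ has the same shape $H$ and has maximizer $\hat u-v$. Also, $1/\int e^V=e^{V_v(-v)}/\int e^{V_v}$. For measurable $\phi,\psi\ge0$ it follows that

$$
\begin{aligned}
\mathbb E\left[\phi(H)\frac{\int\psi e^H}{\int e^H}\right]
&=\int\mathbb E\left[e^{V(v)}\phi(H)\psi(v-\hat u)\frac{e^{V_v(-v)}}{\int e^{V_v}}\right]dv\\
&=\int\mathbb E\left[\phi(H)\psi(-\hat u)\frac{e^{V(-v)}}{\int e^V}\right]dv=\mathbb E[\phi(H)\psi(-\hat u)].\qquad∎
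\end{aligned}
$$

### A.2 Proofs of Results in Section 3

#### A.2.1 Proof of Theorem 3.1 and Corollary 3.1

Condition on $Z(\tau)=z$ with $\|z\|\notin\{0,r_0\}$, and write $R_v=R(\tau+v)$. By Lemma A.1 and the recurrence of the Ornstein–Uhlenbeck process, $\zeta=\inf\{v:R_v=r_0\}$ is finite. Before $\zeta$ the process $R_v$ is positive: for $q=1$ this is because $r_0=0$, and for $q\ge2$ the origin is never hit. Itô's formula gives

$$
dR_v=\frac12\left(\frac{q-1}{R_v}-R_v\right)dv+d\beta_v,\qquad v<\zeta,
$$

where $\beta$ is a scalar Wiener process. Since $S''(r)=\{r-(q-1)/r\}S'(r)$, the drift of $S(R_v)$ vanishes:

$$
dS(R_v)=S'(R_v)\,d\beta_v. \tag{A.1}
$$

A second application of Itô's formula yields

$$
\log\frac{Y(\tau+v)}{Y(\tau)}=m_v-\frac12A(\tau,\tau+v),\qquad m_v=\int_0^v\frac{S'}{S}(R_x)\,d\beta_x,
$$

and $\langle m\rangle_v=A(\tau,\tau+v)$. The clock is continuous and strictly increasing on $[0,\zeta)$.

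The left side tends to $-\infty$ as $v\uparrow\zeta$. If the clock remained bounded, $m_v$ would converge and the right side would have a finite limit. Hence the clock tends to infinity. By the Dambis–Dubins–Schwarz theorem, $V(u)+u/2$, $u\ge0$, is a standard Wiener process.

The same argument applies to the left of $\tau$. The two halves of $V$ are functions of the two halves of $Z$, so they are conditionally independent. Thus the conditional law of $V$ is that of $\mathscr V$ for almost every $z$, which proves the theorem.

Under the substitution $u=A(\tau,t)$,

$$
Y(t)^\kappa a(R(t))\,dt=Y(\tau)^\kappa e^{\kappa V(u)}du,\qquad w(R(t))\,dt=Y(\tau)e^{V(u)}du. \tag{A.2}
$$

So the objects in Definition 3.1 are well defined on $I(\tau)$. Under $\mathbb P_0$ every rational date can serve as $\tau$, and hence they are well defined on all excursions. By (2.4), the same is true under every $\mathbb P_{\tau,\theta}$.

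The first two identities of Corollary 3.1 follow from the theorem and (A.2). For (3.2), the event in question is $\max V\le\log\{S(\sqrt{r^2+x})/S(r)\}$. The two one-sided maxima of $V$ are independent standard exponentials and are independent of $R(\tau)$. ∎

#### A.2.2 Proof of Theorem 3.2

We have $A(\hat t_I,\tau)=-\hat u$ and $H=V(\hat u+\cdot)-V(\hat u)$. Parts (i) and (ii) follow from Theorem 3.1, Lemma A.2 and (A.2).

Given $(H,Z(\tau))$, the variables $F(\tau)$ and $U(\tau)$ are the probability integral transforms of $-\hat u$ and $H(-\hat u)$. Both conditional laws are continuous, the second because the level sets of $H$ are null. This proves (iii).

For (iv), let $\mathcal G=\{\sup_J\|N\|\le e^{-\ell}\|\theta\|/2\}$. By (2.3),

$$
\min_JR\ge e^{-\ell}\|\theta\|/2\qquad\text{on }\mathcal G. \tag{A.3}
$$

For large $\|\theta\|$ this implies $J\subset I$. The supremum of a continuous Gaussian process on a compact interval has a Gaussian tail, so $\mathbb P(\mathcal G^c)\le K_1e^{-K_2\|\theta\|^2}$. Enlarging $K_1$ covers bounded $\theta$. ∎

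#### A.2.3 Proof of Theorem 3.3

The idea is to express calibration as a reflection formula for a Mellin transform. The residues at its first two poles then force a differential equation for the weight.

*Step 1: reduction to a Brownian functional.* Define a continuous positive function $k$ on $(0,\infty)$ by $k(S(r))=g(r)/S'(r)^2$. We must show that $k(x)$ is proportional to $1/x$.

Condition on $Z(\tau)=z$ with $S(\|z\|)=x>0$. By Lemma A.1, (A.1) and a time change, the integrals of $g(R)$ over the two sides of $\tau$ in $I(\tau)$ are independent copies $\Gamma_x,\Gamma_x'$ of

$$
\int_0^{\sigma_0}k(B_v)\,dv.
$$

Here $B$ is a scalar Wiener process started at $x$, and $\sigma_y$ is its hitting time of $y$. The family $\mathscr N(\theta,I_q)$, with $\theta$ in an open set, is complete. Hence, for almost every $x$, the variable $\Gamma_x$ is finite and $\Gamma_x/(\Gamma_x+\Gamma_x')$ is uniform.

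The $\Gamma_x$ can be coupled by starting $B$ at a higher level and putting $\Gamma_x=\int_{\sigma_x}^{\sigma_0}k(B_v)dv$. In this coupling $\Gamma_x$ increases with $x$, so it is finite for all $x$. It is almost surely continuous at each fixed $x$, and it decreases to zero as $x\downarrow0$. Uniformity therefore holds for every $x>0$.

*Step 2: the reflection formula.* Let $M(x,\nu)=\mathbb E\Gamma_x^\nu$. The ratio $\Gamma_x/\Gamma_x'$ is distributed as the odds of a uniform variable, so

$$
M(x,\nu)M(x,-\nu)=\frac{\pi\nu}{\sin\pi\nu},\qquad|\mathrm{Re}\,\nu|<1. \tag{A.4}
$$

For real $\nu$ this follows from Tonelli's theorem and shows that both factors are finite. It then follows for complex $\nu$ by independence.

All negative moments of $\Gamma_x$ are finite, because $\Gamma_x$ is at least $\min_{[x/2,2x]}k$ times the exit time of $B$ from $(x/2,2x)$. By the coupling and dominated convergence, $M$ is jointly continuous on $(0,\infty)\times\{\mathrm{Re}\,\nu<1\}$ and analytic in $\nu$. The coupling also gives

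$$
M(x,-1)\to\infty,\qquad M(x,-2)\to\infty\qquad\text{as }x\downarrow0. \tag{A.5}
$$

*Step 3: a recursion.* Fix $0<x_1<x_2$, and let $\sigma$ be the exit time from $(x_1,x_2)$. For a continuous $f$ on $[x_1,x_2]$ put

$$
\mathsf Lf(x)=f(x)-\mathbb E_xf(B_\sigma),\qquad\mathsf Gf(x)=\mathbb E_x\int_0^\sigma f(B_v)\,dv.
$$

Both operators are bounded for the supremum norm. For continuous $f$ and $h$, the identity $\mathsf Lf=\mathsf Gh$ implies $f''=-2h$ on $(x_1,x_2)$.

Let $\Psi_v=\int_v^{\sigma_0}k(B_y)dy$. Then $\Psi_0^\nu-\Psi_\sigma^\nu=\nu\int_0^\sigma k(B_v)\Psi_v^{\nu-1}dv$. Taking expectations and using the Markov property,

$$
\mathsf LM(\cdot,\nu)=\nu\,\mathsf G\{kM(\cdot,\nu-1)\},\qquad\mathrm{Re}\,\nu<1. \tag{A.6}
$$

Fubini's theorem applies because $kM(\cdot,\mathrm{Re}\,\nu-1)$ is bounded on $[x_1,x_2]$ and $\mathbb E_x\sigma<\infty$.

*Step 4: continuation.* For real $\nu\in[0,5/2]$ we have $M(x,-\nu)>0$. By compactness there is $\varepsilon>0$ such that $M(x,-\nu)$ is bounded away from zero for $x\in[x_1,x_2]$ and $\nu$ in

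$$
\Omega=\{0<\mathrm{Re}\,\nu<5/2,\ |\mathrm{Im}\,\nu|<\varepsilon\}.
$$

Formula (A.4) therefore extends $\nu\mapsto M(\cdot,\nu)$ to a meromorphic function on $\{\mathrm{Re}\,\nu<1\}\cup\Omega$, with values in the continuous functions on $[x_1,x_2]$. Its only poles are simple poles at $\nu=1$ and $\nu=2$, with residues

$$
\rho_1(x)=-\frac1{M(x,-1)},\qquad\rho_2(x)=\frac2{M(x,-2)}.
$$

The domain is connected and contains $\nu-1$ whenever it contains $\nu$. Hence (A.6) continues to hold on it. Take residues at $\nu=1$ and $\nu=2$, and also evaluate (A.6) at $\nu=-1$. This gives

$$
\rho_1''=0,\qquad\rho_2''=-4k\rho_1,\qquad\partial_x^2M(x,-1)=2k(x)M(x,-2). \tag{A.7}
$$

As $x_1$ and $x_2$ were arbitrary, these equations hold on $(0,\infty)$.

*Step 5: solution.* By (A.5) and the first equation, $\rho_1(x)=-c_0x$ for some $c_0>0$. Thus $M(x,-1)=1/(c_0x)$, and the third equation gives $\rho_2(x)=2c_0x^3k(x)$. The second equation becomes

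$$
\rho_2''=2\rho_2/x^2,
$$

whose solutions are $c_1x^2+c_2/x$. By (A.5), $\rho_2(x)\to0$ as $x\downarrow0$, so $c_2=0$. Hence $k(x)=c_1/(2c_0x)$, and $g$ is proportional to $S'^2/S=w$. ∎

### A.3 Proofs of Results in Sections 4 and 5

#### A.3.1 Proof of Theorem 4.1 and Corollary 5.1

The claim about $C^0$ follows from Theorem 3.2(iii). For $C$, condition on $Z(\tau)=z$. If $\|z\|\ge c$, then $\mathcal D$ is certain and $p(\tau)=U(\tau)$ is uniform.

Suppose $\|z\|<c$. Let $\mathcal E_+$ and $\mathcal E_-$ be the events that $R$ reaches $c$ within $J$ to the right and to the left of $\tau$. Then $\mathcal D=\mathcal E_+\cup\mathcal E_-$. Each event is determined by the path on its own side up to the hitting time of $c$.

By the strong Markov property and (A.1), from that time to the end of the excursion $Y$ is a nonnegative continuous local martingale going from $S(c)$ to zero. Given $\mathcal E_\pm$, the ratio of $S(c)$ to the recorded maximum is therefore uniform.

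The two sides are independent. Given that exactly a specified $n\in\{1,2\}$ of the two events occur, $S(c)/M(\tau)$ is the minimum of $n$ independent uniforms. Its distribution function is $1-(1-x)^n$, so $p(\tau)$ is uniform. Averaging over these cases and over $z$ proves the theorem.

For Corollary 5.1, the blocks are independent and $\{\widehat{\mathcal M}=\mathcal M\}$ is an intersection of events, one from each block. The blocks thus remain independent after conditioning, and Theorem 4.1 applies to each. ∎

#### A.3.2 Proof of Theorem 4.2

We first bound $\mathbb E\,\mathrm{Leb}(\mathcal H_\alpha)$. The set $\mathcal H_\alpha$ is no longer than the equal-tailed interval of the density $e^V/\int e^V$. The value of this density at the true date is $1/\int e^V$. By Lemma A.2, the expected length of the interval is

$$
\mathbb E\left[\mathbf 1\{\alpha/2<F(\tau)<1-\alpha/2\}\int e^V\right].
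$$

By Dufresne's identity the two one-sided integrals are $2/E_-$ and $2/E_+$, with $E_\pm$ independent standard exponentials. Hence $F(\tau)=E_+/(E_-+E_+)$, which is independent of $E_-+E_+$, and

$$
\int e^V=\frac2{(E_-+E_+)\,F(\tau)\{1-F(\tau)\}}.
$$

Since $\mathbb E(E_-+E_+)^{-1}=1$, the expected length is $\int_{\alpha/2}^{1-\alpha/2}2\{p(1-p)\}^{-1}dp=4\log(2/\alpha-1)$.

Next let $t(u)$ be the inverse of $A(\tau,\cdot)$. For large $\|\theta\|$, (A.3) gives $R>c$ throughout $J$ on $\mathcal G$. On that event $C=C^0=J\cap t(\mathcal H_\alpha)$, and

$$
\|\theta\|^2\mathrm{Leb}(C)=\int_{\mathcal H_\alpha}\mathbf 1\{t(u)\in J\}\frac{\|\theta\|^2}{a(R(t(u)))}\,du.
$$

By (3.1) and (A.3), the integrand is bounded by a constant and $t(u)-\tau=O(\|\theta\|^{-2})$ for bounded $u$. By (2.3) and (3.1), the integrand then tends to one in probability, uniformly on compact sets.

The set $\mathcal H_\alpha$ is almost surely bounded, its law does not depend on $\theta$, and its length is integrable. This gives convergence in mean on $\mathcal G$. The contribution of $\mathcal G^c$ vanishes because $\mathrm{Leb}(C)\le2\ell$ and $\|\theta\|^2\mathbb P(\mathcal G^c)\to0$. ∎

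### A.4 Proofs of Results in Section 6

Proposition 6.1 follows from parts (iii) and (iv) of Theorem 3.2, since the two stakes agree when $J\subset I(\tau)$.

For Theorem 6.1(i), fix $\mathbf T$ and write $f=f(\mathbf T,X_{\mathbf T}'y)$. The statistic $X_{\mathbf T}'y$ is complete and sufficient for $\gamma\in\Theta$. Exact coverage therefore gives $\mathbb E[\varphi-\alpha\mid X_{\mathbf T}'y]=0$, and so

$$
\mathbb E[(\varphi-\alpha)h(k)]=\mathbb E[(\varphi-\alpha)\{h(k)-h(f)\}]\ge\min(\alpha,1-\alpha)\,\mathbb E|h(k)-h(f)|>0.
$$

The first inequality holds because $\varphi-\alpha$ equals $1-\alpha$ when $k>f$ and $-\alpha$ when $k<f$. The second holds because $k\ne f$ on a set of positive Lebesgue measure. Thus $L_\alpha<0$ at every $(\mathbf T,\gamma)$.

For (ii), suppose coverage is at least $1-\alpha$ everywhere. Its prior mean is $1-\alpha$. For each $\mathbf T$, it therefore equals $1-\alpha$ on a set of $\gamma$ of positive Lebesgue measure. Coverage is real analytic in $\gamma$, so it equals $1-\alpha$ identically.

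By (i), some stake has $L_\alpha<0$ everywhere. But $\mathbb E[\alpha-\varphi\mid y]=0$ under the prior, so the prior mean of $L_\alpha$ is zero. This is a contradiction. ∎

### A.5 Proof of Theorem 7.1

*Step 1: truncation in the Gaussian model.* Let $\varepsilon_L$ be the supremum, over $\tau\in J$ and $\theta$, of the bounded Lipschitz distance between the uniform law and the law of $p_L(\tau)$ given $\mathcal D$. We show that $\varepsilon_L\to0$. Since $\mathbb P_{\tau,\theta}(\mathcal D)\ge\mathbb P(\chi^2_q\ge c^2)$, by Theorem 4.1 it suffices to show that $\mathbb E_{\tau,\theta}[|p_L(\tau)-p(\tau)|\mathbf 1_{\mathcal D}]\to0$ uniformly.

Only finitely many excursions reach $c$ within $J$. On each of them, for large $L$, all points with $R\ge c$ lie in one truncated component $I_L$, and $I_L\uparrow I$. Step 2 of Algorithm 1 is then unchanged, and step 1 changes by at most $\Pi_I(I\setminus I_L)\to0$. So on $\mathcal D$ we have $p_L\to p$ uniformly on $J$, $\mathbb P_0$-almost surely. By (2.4) and the Cauchy–Schwarz inequality, the required convergence is uniform over $\|\theta\|\le K$, for any $K$.

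Now let $\|\theta\|>K$, with $K$ large. Outside an event whose probability tends to zero as $K\to\infty$, we have $R\ge\|\theta\|/2$ on $[\tau-1,\tau+1]$. By (3.1), the truncated component containing $\tau$ then covers all clock times $|u|\le K^2/5$. Hence, for every $L$,

$$
|p_L(\tau)-p(\tau)|\le\int_{|u|>K^2/5}e^V\Big/\int e^V.
$$

The law of this bound does not depend on $(\tau,\theta)$, and the bound tends to zero as $K\to\infty$. Thus $\varepsilon_L\to0$.

*Step 2: bounded $\theta_T$.* Fix $L$ and a parameter sequence with $\delta\to0$ and $\tau_T\in J$. Let $\tilde\beta$ be the least-squares estimate without a break. The ergodic theorem gives

$$
\tilde\beta-\beta=(1-\lambda)D\delta+Q^{-1}T^{-1}\sum_{j\le T}x_je_j+o_{\mathbb P}(\|\delta\|+T^{-1/2}).
$$

Substitute this into $\tilde e_j=e_j+z_j'\delta\mathbf 1\{j>T_b\}-x_j'(\tilde\beta-\beta)$ and sum. Uniformly on $[-L,L]$,

$$
Z_T(t)=\theta_Te^{-|t-\tau_T|/2}+N_T(t)+o_{\mathbb P}(1+\|\theta_T\|), \tag{A.8}
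$$

where $N_T$ is the normalized bridge of the partial sums of $z_je_j$, and $N_T\Rightarrow N$.

Suppose $(\tau_T,\theta_T)\to(\tau,\theta)$, so that $Z_T\Rightarrow Z$. Almost surely, neither $c$ nor $r_0+1/L$ is a local extreme value of $R$, or its value at $\tau$, $\pm\ell$ or $\pm L$. All level sets of $R$ are also null. At such a path, $\mathbf 1_{\mathcal D}$ and $p_L(\tau)\mathbf 1_{\mathcal D}$ are continuous functions of the path and of $\tau\in J$. The conditional law of $p_L(\tau_T)$ given $\mathcal D_T$ therefore converges to a law within $\varepsilon_L$ of the uniform.

*Step 3: $\vartheta=\|\theta_T\|\to\infty$.* Here $\vartheta\asymp T^{1/2}\|\delta\|$. Pass to a subsequence along which $\theta_T/\vartheta\to\omega$. By (A.8), with probability tending to one, $R_T=\|Z_T\|$ lies between two positive multiples of $\vartheta$ throughout $[-L,L]$. Then $\mathcal D_T$ occurs, $[-L,L]$ is a single component, and only step 1 of the algorithm is used.

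Put $u=\vartheta^2(t-\tau_T)$, so that $|Ts-T_b|\asymp|u|/\|\delta\|^2$. Since $\delta\to0$, stationarity and the ergodic theorem give

$$
\sum_{T_b<j\le T_b+n}z_jx_j'=nD'Q+o_{\mathbb P}(n+\|\delta\|^{-2})
$$

uniformly in $n\ge0$. We also have $D\delta-(\tilde\beta-\beta)=\lambda D\delta+o_{\mathbb P}(\|\delta\|)$, and (A.8) gives $G_T(\lambda)=T^{1/2}\lambda(1-\lambda)\Sigma^{-1/2}D'QD\delta+o_{\mathbb P}(\vartheta)$. Hence, uniformly over $\tau_T\le t\le L$ and with sums interpolated linearly,

$$
G_T(s)=\frac{1-s}{1-\lambda}G_T(\lambda)-(T\widehat\Sigma)^{-1/2}\sum_{T_b<j\le Ts}z_je_j+o_{\mathbb P}\left(\frac{1+|u|}{\vartheta}\right).
$$

The analogous expansion holds on the left, with the factor $s/\lambda$. Dividing by $\sqrt{s(1-s)}$,

$$
Z_T(\tau_T+u/\vartheta^2)=e^{-|u|/(2\vartheta^2)}Z_T(\tau_T)+\xi_T(u)/\vartheta.
$$

By Assumption 7.1(ii) and stationarity, $\xi_T$ converges on compact sets to a two-sided standard Wiener process $\xi$ in $\mathbb R^q$. Applying Assumption 7.1(iii) on the ranges $2^iK\le|u|\le2^{i+1}K$ and summing over $i$, we get for every $\varepsilon>0$

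$$
\limsup_T\mathbb P\left(\sup_{|u|>K}\|\xi_T(u)\|/|u|>\varepsilon\right)=O\left(\frac1{\varepsilon^2K}\right).
$$

Let $V_T(u)=\vartheta\{R_T(\tau_T+u/\vartheta^2)-R_T(\tau_T)\}$. On compact sets, $V_T\Rightarrow V(u)=\omega'\xi(u)-|u|/2$, which has the law of $\mathscr V$. There is also $\eta>0$ such that, for large $K$ and $T$ and with probability close to one, $V_T(u)\le-\eta|u|$ for all $|u|>K$ in its range.

Since $(\log w)'(r)\sim r$, the process $\log\{w(R_T(\tau_T+u/\vartheta^2))/w(R_T(\tau_T))\}$ differs from $V_T$ by $o_{\mathbb P}(1)$ on compact sets and obeys a tail bound of the same form. As the level sets of $V$ are null,

$$
p_L(\tau_T)\Rightarrow\int\mathbf 1\{V\le0\}e^V\Big/\int e^V,
$$

which is uniform by Lemma A.2.

The function $x\mapsto\int\mathbf 1\{V\le x\}e^V/\int e^V$ is continuous and strictly increasing up to $\max V$. The cutoff defining $C_{T,L}$ therefore converges jointly with $V_T$. With the tail bound, this gives $\vartheta^2\mathrm{Leb}(C_{T,L})\Rightarrow\mathrm{Leb}(\mathcal H_\alpha)$ when the limit of $\tau_T$ is interior to $J$.

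*Step 4: conclusion.* Every parameter sequence has a subsequence covered by Step 2 or Step 3. So the limit superior of the worst-case distance between the conditional law of $p_L(\tau_T)$ and the uniform law is at most $\varepsilon_L$. Since $\varepsilon_L\to0$ and the uniform distribution function is continuous, the coverage statement follows. ∎
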